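\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\INT}{\mathrm{INT}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cl}{cl}

\title{The Price of Commitment for Matroid Intersection and Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In recoverable robust optimization with commitment, one selects a solution, an adversary deletes $k$ elements, and one may then add $\ell$ elements but may not drop any survivor. For a single matroid and $k\le\ell$, these restrictions are known to cost nothing. For bipartite matchings, the problem is known to be NP-hard even for $k=\ell=1$.
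We prove that commitment is almost free for weighted matroid intersection and for weighted matchings in general graphs. One can compute in polynomial time a first-stage solution that, after any $k$ deletions, can be augmented by $O(k/\eps)$ elements to a $(1-\eps)$-fraction of the optimum in hindsight. The resulting price of commitment, $1+\Theta(k/\ell)$, is tight. For $k\le \ell$, the error is also of optimal order among polynomial-time approximation algorithms unless $\mathrm{P}=\mathrm{NP}$.
The phenomenon ends at two matroids: for three, a constant loss can persist while $\ell/k\to\infty$. For fixed $k$, we show that the robust counterpart of any $p$-extendible system is essentially as approximable as its nominal problem.
\end{abstract}

\section{Introduction}

Robust optimization seeks decisions that remain good in every scenario of an uncertainty set. Its recoverable variant~\cite{LLMS} allows a limited repair once the scenario is known. In reservation and assignment systems, one kind of repair is excluded: a confirmed booking cannot be withdrawn because some other customer has canceled. Hommelsheim, Megow, Muluk and Peis~\cite{HMMP} captured this requirement in their model of \emph{recoverable robust optimization with commitment}.

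They proved that commitment is harmless for matroids. If the number of additions is at least the number of deletions, a maximum-weight basis is an optimal first-stage solution. They also proved that no other set system has this property, and that the problem is NP-hard for two matroids, even for unweighted bipartite matchings with one deletion and one addition. They asked what happens for arbitrary budgets, and for nominal problems that are NP-hard. This paper shows that their matroid theorem survives in a sharp quantitative form for two matroids and for matchings, and that this form fails for three matroids.

\paragraph{Recoverable Robust Optimization with Commitment.}
Let $\cF\subseteq 2^E$ be a non-empty downward-closed family of feasible sets, and let $w\colon E\to\mathbb{R}_{\ge0}$. The \emph{nominal problem} is to maximize $w(S)$ over $S\in\cF$. For a \emph{first-stage solution} $S\in\cF$, a set $F\subseteq E$ of deleted elements, and a recourse budget $\ell$, let
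\[
\val_\ell(S,F)=\max\{w(T)\mid T\in\cF,\ S\setminus F\subseteq T\subseteq E\setminus F,\ |T\setminus S|\le\ell\}.
\]
The sets $T$ in this maximum are the \emph{second-stage solutions}. The robust counterpart of~\cite{HMMP} is
\[
\RP_{k,\ell}=\max_{S\in\cF}\ \min_{F\subseteq E,\,|F|\le k}\ \val_\ell(S,F).
\]
We assume $k,\ell\ge1$ throughout. We call $S$ \emph{$\alpha$-approximate} if its inner minimum is at least $\alpha\cdot\RP_{k,\ell}$.

As an example, consider matchings with $k=1$, any fixed $\ell$, and a tiny $\delta>0$. The graph consists of a path with edge weights $\delta,1,1,\delta$ and of $1/(2\delta)$ isolated edges of weight $2\delta$. A maximum-weight matching has weight about $2$ but guarantees only about $1$: if its unit edge is deleted, its edge of weight $\delta$ blocks the other unit edge. Withholding the $\ell$ heaviest edges of this matching does not help, and neither does starting from the empty set. In contrast, committing to just the isolated edges guarantees about $2$. Thus the difficulty is to identify the light elements that obstruct heavy replacements. For larger $k$, these replacements may be deleted too, and they may compete with each other.

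\paragraph{The Price of Commitment.}
A planner who learns $F$ before making any decision obtains
\[
\opt(F)=\max\{w(T)\mid T\in\cF,\ T\cap F=\emptyset\},
\]
and in the worst case the \emph{interdiction value} $\INT_k=\min_{|F|\le k}\opt(F)$. Clearly $\RP_{k,\ell}\le\INT_k$. We call $\INT_k/\RP_{k,\ell}$ the \emph{price of commitment} of the instance, where $0/0=1$. The price of a class of instances is the supremum of these ratios. The proof of~\cite[Theorem~3.2]{HMMP} shows that matroids have price $1$ for $k\le\ell$. Computing $\INT_k$ is NP-hard even for bipartite matchings~\cite{Zen}, and our algorithms never compute it.

\subsection{Our Contribution}

Table~\ref{tab:results} gives an overview. To our knowledge, no approximation guarantee was previously known in this model for matchings or matroid intersection.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
\toprule
feasible sets & price of commitment & reference\\
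\midrule
one matroid, $k\le\ell$ & $1$ & \cite{HMMP}\\
two matroids; matchings & $1+\Theta(k/\ell)$ & Sections~\ref{sec:two} and~\ref{sec:matching}\\
three matroids & $1+\Omega(1)$ for $\ell=k^{1+\Omega(1/\log\log k)}$ & Theorem~\ref{thm:three}\\
$p$-extendible systems & tends to $1$ as $\ell\to\infty$, for fixed $k,p$ & Theorem~\ref{thm:extendible}\\
arbitrary systems, $k\le\ell$ & $2$ & Proposition~\ref{prop:general}\\
\bottomrule
\end{tabular}
\caption{The price of commitment with $k$ deletions and $\ell$ additions.}
\label{tab:results}
\end{table}

\paragraph{Robust Matroid Intersection.}
Our main result (Theorem~\ref{thm:main}) concerns the common independent sets of two arbitrary matroids, with arbitrary weights. A deterministic polynomial-time algorithm withholds at most $\ell$ elements from an optimal nominal solution so that the remaining set $S$ satisfies
\begin{equation}\label{eq:main}
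\val_\ell(S,F)\ \ge\ \Bigl(1-\frac{19\,|F|}{\ell}\Bigr)\opt(F)\qquad\text{for every }F\subseteq E.
\end{equation}
The guarantee holds in each scenario separately, and the algorithm need not know $k$. The loss does not depend on the rank or on the range of the weights. If nothing is deleted, nothing is lost.

\paragraph{Robust Matching.}
The same guarantee holds for matchings in general graphs (Theorem~\ref{thm:matching}). Already for unweighted bipartite graphs, the rate $k/\ell$ is optimal in two senses. The price of commitment is at least $1+k/(16\ell)$ (Proposition~\ref{prop:lower}). Moreover, there is a constant $c>0$ such that, for every fixed ratio $k/\ell\le1$, finding a $(1-ck/\ell)$-approximate solution is NP-hard (Theorem~\ref{thm:hardness}). Hence, for each such ratio, the best polynomial-time approximation factor for both problems is $1-\Theta(k/\ell)$, unless $\mathrm{P}=\mathrm{NP}$.

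\paragraph{Robust Intersection of Three Matroids.}
For three matroids, no bound in terms of $k/\ell$ can tend to $1$, regardless of running time. The price stays bounded away from $1$ for a superlinear recourse budget (Theorem~\ref{thm:three}). Even for one deletion, a price of $1+\eps$ can require $2^{\Omega(1/\eps)}$ additions (Proposition~\ref{prop:tree}).

\paragraph{General Set Systems.}
For fixed $k$ and every $\ell$, an $\alpha$-approximation for the nominal problem of a $p$-extendible system yields an $(\alpha-\eps)$-approximation for its robust counterpart (Theorem~\ref{thm:extendible}). This covers NP-hard problems such as $p$-set packing. It also gives polynomial-time approximation schemes for robust matching and robust matroid intersection when $k$ is fixed. Without any structure, the price for $k\le\ell$ is exactly $2$ (Proposition~\ref{prop:general}).

\subsection{Further Related Work}

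M\"unch, Raach and de Vries~\cite{MRV} study commitment for submodular objectives under a cardinality constraint. Recoverable robust matchings without commitment, where the repair may also remove edges, are studied in~\cite{Dou,FHLW}. Katriel, Kenyon-Mathieu and Upfal~\cite{KKU} consider irrevocable first-stage edges in two-stage stochastic matching.

Fault-tolerant sparsifiers are small subsets of the ground set that retain a good solution after deletions. For one matroid, they can be built from disjoint layers of bases~\cite{BFGM,DK}, and our backups are arranged in layers for the same reason. For matchings, Assadi and Bernstein~\cite{AB} construct sparsifiers of linear size with ratio $3/2+\eps$. Building on~\cite{GKK}, they use Ruzsa--Szemer\'edi graphs to show that linear size cannot beat $3/2$. This barrier does not affect~\eqref{eq:main}, since we bound the rank of the space kept free for repairs and not the number of elements in it. A third matroid can charge for each such element separately, and so the barrier returns in Section~\ref{sec:three}. Finally, Lemma~\ref{lem:reserve} can be viewed as a weighted matroid analogue of the expansion lemma from kernelization~\cite{Tho}.

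\section{Preliminaries}

For a matroid $\cM$ on $E$, we write $r$ for its rank function and $\cl$ for its closure operator, with subscripts or primes as needed. Contraction keeps the ground set: $\cM/Y$ is the matroid on $E$ with rank function $X\mapsto r(X\cup Y)-r(Y)$, so the elements of $\cl(Y)$ become loops. The union of an independent subset of $\cl(Y)$ and an independent set of $\cM/Y$ is independent in $\cM$. A \emph{coloop} is an element that lies in every basis. In algorithmic statements, weights are rational and matroids are given by independence oracles.

We use the following classical results; see~\cite{Edm,Fra} and~\cite[Chapters~41 and~42]{Sch}.

\begin{theorem}\label{thm:classical}
Let $\cM_1,\cM_2,\dots,\cM_q$ be matroids on $E$.
\begin{enumerate}
\item[(i)] The sets $I_1\cup\dots\cup I_q$ with $I_j$ independent in $\cM_j$ form a matroid. Its rank function is $Q\mapsto\min_{Q'\subseteq Q}\bigl(|Q\setminus Q'|+\sum_j r_j(Q')\bigr)$, and independence can be tested in polynomial time.
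\item[(ii)] A largest common independent set of $\cM_1$ and $\cM_2$ has size $\min_{Q\subseteq E}\bigl(r_1(Q)+r_2(E\setminus Q)\bigr)$.
\item[(iii)] The convex hull of the incidence vectors of the common independent sets of $\cM_1$ and $\cM_2$ is $\{x\ge0\mid x(Q)\le r_i(Q)\text{ for }Q\subseteq E,\ i=1,2\}$.
\item[(iv)] For $w\ge0$, one can compute in polynomial time a maximum-weight common independent set $B$ and a splitting $w=w_1+w_2$ with $w_1,w_2\ge0$ such that $B$ maximizes $w_i$ over the independent sets of $\cM_i$, for $i=1,2$.
\end{enumerate}
\end{theorem}

To obtain the nonnegative splitting in (iv), take an optimal dual solution $(y^1,y^2)$ for the system in~(iii) and put $w_i(e)=\sum_{Q\ni e}y^i_Q$. Then lower these values outside $B$ until they sum to $w(e)$.

\section{Robust Matroid Intersection}\label{sec:two}

This section treats the following problem.

\medskip
\noindent\begin{tabularx}{\linewidth}{|l X}
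\multicolumn{2}{@{}l}{\textsc{$(k,\ell)$-Robust Matroid Intersection}}\\
\textbf{Given:} & Matroids $\cM_1,\cM_2$ on $E$ and weights $w\colon E\to\mathbb{R}_{\ge0}$.\\
\textbf{Task:} & Find a common independent set $S$ maximizing $\min_{|F|\le k}\val_\ell(S,F)$.
\end{tabularx}
\medskip

\begin{theorem}\label{thm:main}
Given $\cM_1,\cM_2,w$ and $\ell$, one can compute in polynomial time a common independent set $S$ such that $\val_\ell(S,F)\ge(1-19|F|/\ell)\opt(F)$ for every $F\subseteq E$.
\end{theorem}

Once $F$ is known, a best recourse can be found by weighted matroid intersection after deletion, contraction and truncation. The theorem also has a consequence for small $\ell$.

\begin{corollary}\label{cor:all}
For all $k$ and $\ell$, one can compute in polynomial time a common independent set $S$ with $\opt(F)\le(1+76k/\ell)\val_\ell(S,F)$ whenever $|F|\le k$. In particular, the price of commitment is at most $1+76k/\ell$.
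\end{corollary}

\begin{proof}
If $\ell\ge38k$, use Theorem~\ref{thm:main} and the inequality $1/(1-x)\le1+2x$ for $0\le x\le1/2$. Otherwise, apply the theorem with budget $38k$. For $|F|\le k$, this gives a second-stage solution of weight at least $\opt(F)/2$. Keeping only its $\ell$ heaviest added elements retains at least an $\ell/(38k)$-fraction of its weight.
\end{proof}

\subsection{Algorithm Outline and Proof Roadmap}

We start from an optimal nominal solution $B$ and call its elements \emph{heavy} or \emph{light} according to a threshold $\theta$. We withhold the heavy elements. We also compute a \emph{reserve} of backup elements and withhold the light elements that block it. The goal is to lose only $O(\theta)$ per deletion.

The reserve is constructed in Section~\ref{sec:reserve}. Roughly speaking, a potential replacement of weight $j\theta$ either fits into the space that we keep free, or it is spanned by $j$ disjoint layers of backups. In the second case, the adversary has to spend one deletion for each $\theta$ of damage.

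Using a backup costs another $O(\theta)$, so we can afford only $O(k)$ backups. However, a single deletion may change an optimal solution completely. Section~\ref{sec:sensitivity} shows that it need only affect two of those elements that are constrained by just one matroid. In Section~\ref{sec:algorithm}, we apply this to a relaxation in which all problematic elements are split into two such elements. Finally, a large reserve contains a valuable solution in every scenario. This allows us to choose $\theta=O(\opt(F)/\ell)$ for all relevant $F$ at once.

\subsection{Reserves}\label{sec:reserve}

Let $\cN$ and $\cN'$ be matroids on a set $D$, where $\cN$ has no loops. Let $v\colon D\to\mathbb{R}_{\ge0}$ and $\theta\ge0$. Define the chain
\[
D_j=\{e\in D\mid v(e)>j\theta\},\qquad j=1,\dots,|D|+1.
\]
A set is \emph{layered} if it is a disjoint union of $\cN$-independent sets $K^j\subseteq D_j$. A \emph{reserve} for $(\cN,\cN',v,\theta)$ is a layered $\cN'$-independent set of maximum cardinality. By Theorem~\ref{thm:classical}(i), the layered sets form a matroid. Hence a reserve can be computed in polynomial time.

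\begin{lemma}\label{lem:reserve}
Let $K$ be a reserve. There is a set $W\subseteq D$ such that the following hold for every set $F$.
\begin{enumerate}
\item[(a)] $K\cap W$ spans $W$ in $\cN'$.
\item[(b)] $K\setminus F$ contains an $\cN$-independent set $J$ with $v(J)\ge\theta|K\setminus F|$.
\item[(c)] Let $Y\subseteq D$, and let $X\subseteq D\setminus W$ be independent in $\cN/Y$. Then some $A\subseteq K\setminus(W\cup F)$ is independent in $\cN/Y$ and satisfies $|A|\le|X|$ and $v(A)\ge v(X)-\theta|X|-\theta|F\cap K|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:classical}(i) and (ii), there are sets $Q'\subseteq Q\subseteq D$ with
\[
|K|=r'(D\setminus Q)+|Q\setminus Q'|+\sum_j r(D_j\cap Q')\ \ge\ r'(W)+\sum_j r(D_j\setminus W),
\]
where $W=D\setminus Q'$. On the other hand, $|K\cap W|\le r'(W)$ and $|K^j\setminus W|\le r(D_j\setminus W)$ for all $j$, and the left-hand sides sum to $|K|$. So all these inequalities are tight. This proves (a), and it shows that
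\begin{equation}\label{eq:layers}
K^j\setminus W\text{ spans }D_j\setminus W\text{ in }\cN\text{ for every }j.
\end{equation}
One of the $|D|+1$ layers is empty. Since $\cN$ has no loops, \eqref{eq:layers} gives $D_{|D|+1}\subseteq W$. Writing $n(e)$ for the number of sets $D_j$ that contain $e$, we therefore have
\begin{equation}\label{eq:round}
v(e)\ge\theta\, n(e)\quad\text{for }e\in D,\qquad\qquad v(e)\le\theta\,(n(e)+1)\quad\text{for }e\in D\setminus W.
\end{equation}

For (b), choose an $\cN$-basis $J$ of $K\setminus F$ greedily by non-increasing $v$. Then $|J\cap D_j|$ is the rank of $(K\setminus F)\cap D_j$, which is at least $|K^j\setminus F|$. By~\eqref{eq:round}, $v(J)\ge\theta\sum_j|J\cap D_j|\ge\theta|K\setminus F|$.

For (c), run the same greedy algorithm on $K\setminus(W\cup F)$ in $\cN/Y$, and stop early if $|X|$ elements have been chosen. Let $A$ be the result. By~\eqref{eq:layers}, $K^j\setminus W$ spans $X\cap D_j$, so its rank in $\cN/Y$ is at least $|X\cap D_j|$. Removing $F$ lowers this rank by at most $|F\cap K^j|$. Hence $|A\cap D_j|\ge|X\cap D_j|-|F\cap K^j|$ for every $j$. Summing over $j$ and using both parts of~\eqref{eq:round} gives the claim.
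\end{proof}

\subsection{Sensitivity to a Single Deletion}\label{sec:sensitivity}

Given two matroids on the same ground set, we call an element \emph{pendant} if it is a coloop of at least one of them.

\begin{lemma}\label{lem:pendant}
Let $T$ be a maximum-weight common independent set of matroids $\cN_1,\cN_2$ on $D$, and let $f\in D$. Among the common independent sets avoiding $f$, there is one of maximum weight, $T'$, such that $T\sd T'$ contains at most two pendant elements.
\end{lemma}

\begin{proof}
If $f\notin T$, take $T'=T$. So let $f\in T$, and let $T^*$ have maximum weight among the common independent sets avoiding $f$. Let $T_1,T_2,\dots$ be the neighbors of $T$ on the polytope of Theorem~\ref{thm:classical}(iii). The incidence vectors satisfy $\chi^{T^*}-\chi^T=\sum_j\lambda_j(\chi^{T_j}-\chi^T)$ for some $\lambda\ge0$. Coordinate $f$ gives $\sum_{j:f\notin T_j}\lambda_j=1$. Since $w(T_j)\le w(T)$ for all $j$,
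\[
w(T^*)-w(T)\le\sum_{j:f\notin T_j}\lambda_j\bigl(w(T_j)-w(T)\bigr).
\]
Thus some neighbor $T'$ of $T$ avoids $f$ and has $w(T')\ge w(T^*)$.

Let $x=(\chi^T+\chi^{T'})/2$ and $\Delta=T\sd T'$. Call $Q$ \emph{$i$-tight} if $x(Q)=r_i(Q)$. By uncrossing~\cite[Chapter~5]{LRS}, the incidence vectors of the $i$-tight sets are spanned by those of a chain of $i$-tight sets starting with~$\emptyset$. Intersect the differences of consecutive sets in this chain with $\Delta$, and call the non-empty results \emph{$i$-blocks}. The smallest face containing $x$ is the edge between $\chi^T$ and $\chi^{T'}$. Hence the space
\[
\{z\in\mathbb{R}^\Delta\mid z(Q)=0\text{ for all $1$-blocks and $2$-blocks }Q\}
\]
is one-dimensional and is generated by a vector with no zero entry.

Form a digraph with one node for each $1$-block, one for each $2$-block, and an extra node $o$. Each $e\in\Delta$ is an arc from its $1$-block to its $2$-block, where $o$ stands in for a missing block. The space above is the space of circulations of this digraph, since conservation at $o$ follows from conservation elsewhere. So the arcs form a single undirected cycle, and at most two of them meet $o$. Finally, let $e\in\Delta$ be a coloop of $\cN_i$. Every $Q\ni e$ has $x(Q)\le r_i(Q-e)+1/2<r_i(Q)$. Thus $e$ lies in no $i$-block, and its arc meets $o$.
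\end{proof}

\subsection{The Algorithm and Its Analysis}\label{sec:algorithm}

We discard all elements that are loops in either matroid, and compute $B,w_1,w_2$ as in Theorem~\ref{thm:classical}(iv).

\paragraph{Defining the first-stage solution.}
For a threshold $\theta\ge0$, let $H=\{e\in B\mid w(e)>\theta\}$ and $L=B\setminus H$. For $i=1,2$, we have
\begin{equation}\label{eq:heavy}
w_i(e)>\theta\quad\Longrightarrow\quad e\in\cl_i(H).
\end{equation}
Indeed, let $e\notin\cl_i(H)$. If $e\in B$, then $e\in L$ and $w_i(e)\le w(e)\le\theta$. If $e\notin B$ and $B+e$ is independent in $\cM_i$, then $w_i(e)=0$. Otherwise, the circuit in $B+e$ contains some $b\in L$, and $w_i(e)\le w_i(b)\le\theta$.

Let $K_1$ be a reserve for $(\cM_1,\cM_2/H,w_1,\theta)$, let $K_2$ be a reserve for $(\cM_2,\cM_1/H,w_2,\theta)$, and put $K=K_1\cup K_2$. By~\eqref{eq:heavy}, $K_1\subseteq\cl_1(H)\setminus\cl_2(H)$ and $K_2\subseteq\cl_2(H)\setminus\cl_1(H)$. All elements of $K$ have weight more than $\theta$. Hence $H,L,K_1,K_2$ are pairwise disjoint.

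The set $H\cup K_2$ is independent in $\cM_1$. By augmentation from $B$, it can be extended by all but at most $|K_2|$ elements of $L$. Likewise, $H\cup K_1$ can be extended in $\cM_2$ by all but at most $|K_1|$ elements of $L$. Let $S=S(\theta)\subseteq L$ consist of the elements used in both extensions. Then
\begin{equation}\label{eq:S}
H\cup K_2\cup S\text{ is independent in }\cM_1,\quad H\cup K_1\cup S\text{ is independent in }\cM_2,\quad |L\setminus S|\le|K|.
\end{equation}
We define $\sigma(\theta)=|H|+\frac32|K|$. The next lemma shows that this many additions suffice.

\begin{lemma}\label{lem:repair}
For every $F\subseteq E$, there is a feasible set $T$ with $S\setminus F\subseteq T\subseteq E\setminus F$ such that $|T\setminus S|\le\sigma(\theta)$ and $w(T)\ge\opt(F)-7\theta|F|$.
\end{lemma}

\begin{proof}
Put $k=|F|$ and $L'=L\setminus F$. Let $W_1$ and $W_2$ be the sets that Lemma~\ref{lem:reserve} provides for $K_1$ and $K_2$. Define
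\[
U_1=\cl_1\bigl(H\cup(K_2\cap W_2)\bigr),\qquad U_2=\cl_2\bigl(H\cup(K_1\cap W_1)\bigr),\qquad Z=(U_1\cap U_2)\setminus L.
\]
We have $H\subseteq Z$ and $K_i\subseteq U_i$. Lemma~\ref{lem:reserve}(a) gives $W_1\subseteq U_2$ and $W_2\subseteq U_1$.

\medskip\noindent\emph{Step 1: Solving a relaxation.}
Replace each $e\in E\setminus Z$ by two pendant copies $e^1,e^2$. The copy $e^i$ has weight $w_i(e)$, takes the place of $e$ in $\cM_i$, and is a coloop in the other matroid. A common independent set of the new instance is a triple $(Y,P_1,P_2)$ with $Y\subseteq Z$ and $P_1,P_2\subseteq E\setminus Z$ such that $Y\cup P_i$ is independent in $\cM_i$. Its weight is $w_1(Y\cup P_1)+w_2(Y\cup P_2)$. By the choice of the splitting, $(H,L,L)$ is optimal.

Now delete, one at a time, the elements of $F\cap Z$ and both copies of the elements of $F\setminus Z$. Whenever a member of the current optimum is deleted, update the optimum by Lemma~\ref{lem:pendant}. Coloops remain coloops under deletion. Thus deleting an element of $Z$ changes the membership of at most two copies, and deleting a copy changes the membership of at most one other copy. We end with a triple $(Y,P_1,P_2)$ that avoids $F$ and satisfies
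\begin{equation}\label{eq:close}
a+d\le2k,\quad\text{where }\ a=|P_1\setminus L|+|P_2\setminus L|\ \text{ and }\ d=|L'\setminus P_1|+|L'\setminus P_2|.
\end{equation}
Every feasible set avoiding $F$ gives a triple of the same weight, so our triple has weight at least $\opt(F)$. Since $P_i\cap L\subseteq L'$ and $w_i\ge0$, it follows that
\begin{equation}\label{eq:relax}
\opt(F)\le w(Y)+w_1(P_1\setminus L)+w_2(P_2\setminus L)+w(L').
\end{equation}

\medskip\noindent\emph{Step 2: Replacing copies by backups.}
Let $X_i=\{e\in P_i\setminus L\mid w_i(e)>\theta\}$. An element of $X_1$ lies outside $Z\cup L$, and it lies in $U_1$ by~\eqref{eq:heavy}. So it lies outside $U_2$, and hence outside $W_1$. Symmetrically, $X_2\cap W_2=\emptyset$. Moreover, $X_i$ is independent in $\cM_i/Y$. Lemma~\ref{lem:reserve}(c) gives sets $A_i\subseteq K_i\setminus(W_i\cup F)$ that are independent in $\cM_i/Y$ and satisfy $|A_1|+|A_2|\le a$ and
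\begin{equation}\label{eq:backup}
w(A_i)\ge w_i(X_i)-\theta|X_i|-\theta|F\cap K_i|\ge w_i(P_i\setminus L)-\theta|P_i\setminus L|-\theta|F\cap K_i|.
\end{equation}
Let $C=Y\cup A_1\cup A_2$. This is a disjoint union, and it avoids both $F$ and $L$. The set $Y\cup A_1$ is an $\cM_1$-independent subset of $U_1$. By~\eqref{eq:S} and $A_2\subseteq K_2\setminus W_2$, the set $A_2\cup S$ is independent in $\cM_1/U_1$. Hence $C\cup S$ is independent in $\cM_1$, and by symmetry in $\cM_2$.

\medskip\noindent\emph{Step 3: Restoring light elements.}
For $i=1,2$, extend $C\cup(S\setminus F)$ to an $\cM_i$-basis $T_i$ of $C\cup L'$, and put $T=T_1\cap T_2$. Then $T$ is feasible and $S\setminus F\subseteq T\subseteq E\setminus F$. Since $Y\cup(P_i\cap L')$ is an $\cM_i$-independent subset of $C\cup L'$, the basis $T_i$ misses at most $|A_1|+|A_2|+|L'\setminus P_i|$ elements of $C\cup L'$. So $T$ misses at most $2a+d$ elements of $C\cup L'$, and all of these are light. By~\eqref{eq:close}, \eqref{eq:relax} and~\eqref{eq:backup},
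\[
w(T)\ge w(C)+w(L')-\theta(2a+d)\ge\opt(F)-\theta(3a+d+k)\ge\opt(F)-7\theta k.
\]
Finally, $C$ is an $\cM_1$-independent subset of $\cl_1(H\cup K_2)$, so $|C|\le|H|+|K_2|$. Likewise $|C|\le|H|+|K_1|$. Therefore $|T\setminus S|\le|C|+|L\setminus S|\le|H|+\frac12|K|+|K|=\sigma(\theta)$.
\end{proof}

\begin{lemma}\label{lem:threshold}
For every $\theta\ge0$ and every $F\subseteq E$, we have $\theta\bigl(\sigma(\theta)-\frac32|F|\bigr)\le\frac52\opt(F)$.
\end{lemma}

\begin{proof}
Since $H\setminus F$ is feasible, $\theta|H\setminus F|\le\opt(F)$. Lemma~\ref{lem:reserve}(b) gives $\cM_i$-independent sets $J_i\subseteq K_i\setminus F$ with $w(J_i)\ge\theta|K_i\setminus F|$. We have $J_1\subseteq\cl_1(H)$, and $J_2$ is independent in $\cM_1/H$. Hence $J_1\cup J_2$ is independent in $\cM_1$, and by symmetry in $\cM_2$. Thus $\theta|K\setminus F|\le\opt(F)$. The claim follows from $|H\setminus F|+\frac32|K\setminus F|\ge\sigma(\theta)-\frac32|F|$.
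\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $0$ and the numbers $w(e)$ and $w_i(e)/j$, for $e\in E$, $i\in\{1,2\}$ and $1\le j\le|E|+1$, \emph{breakpoints}. The value $\sigma(\theta)$ depends on $\theta$ only through $H$ and the chains that define the two reserves. So it is constant on $[\tau,\tau')$ for consecutive breakpoints $\tau<\tau'$, and it is zero at the largest breakpoint. The algorithm finds the smallest breakpoint $\theta$ with $\sigma(\theta)\le\ell$ and returns $S(\theta)$. This takes polynomial time.

Let $F\subseteq E$. We may assume $|F|\le\ell/19$, so that $\ell-\frac32|F|\ge\frac{35}{38}\ell$. Every $\theta'\in[0,\theta)$ has $\sigma(\theta')>\ell$, and so Lemma~\ref{lem:threshold} gives $\theta'\le19\opt(F)/(7\ell)$. Hence $\theta\le19\opt(F)/(7\ell)$, which is also true if $\theta=0$. Lemma~\ref{lem:repair} now yields~\eqref{eq:main}.
\end{proof}

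\section{Robust Matching}\label{sec:matching}

In this section, $\cF$ is the family of matchings of a graph $G=(V,E)$. Bipartite graphs are covered by Theorem~\ref{thm:main}. We first extend the result to all graphs and then show that its rate is optimal.

\subsection{The Algorithm for General Graphs}

A weight splitting is not available here. We use alternating paths in place of the relaxation.

\begin{theorem}\label{thm:matching}
The statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:all} hold for weighted matchings in general graphs.
\end{theorem}

\begin{proof}
Let $B$ be a maximum-weight matching. For $\theta\ge0$, define $H$ and $L$ as before. Let $U$ be the set of vertices covered by $H$. Let $\delta(U)$ be the set of edges with exactly one endpoint in $U$, and call the other endpoint of such an edge \emph{outer}. We define two matroids on $D=U\cup\delta(U)$. The partition matroid $\cN$ allows, for each $u\in U$, at most one element among $u$ and its incident edges. The independent sets of $\cN'$ are the subsets of $\delta(U)$ with distinct outer endpoints. Let $v$ be $w$ on edges and $0$ on vertices.

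Let $K\subseteq\delta(U)$ be a reserve for $(\cN,\cN',v,\theta)$, with $W$ as in Lemma~\ref{lem:reserve}. Let $S$ consist of the edges of $L$ that meet no edge of $K$. Edges of $L$ avoid $U$, so $|L\setminus S|\le|K|$. Again put $\sigma(\theta)=|H|+\frac32|K|$. It suffices to prove the statements of Lemmas~\ref{lem:repair} and~\ref{lem:threshold}. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:all} then apply with the breakpoints $0$ and $w(e)/j$ for $j\le|V|+|E|+1$.

Every $\cN$-independent subset of $K$ is a matching. So Lemma~\ref{lem:reserve}(b) gives $\theta|K\setminus F|\le\opt(F)$, and Lemma~\ref{lem:threshold} follows as before.

For Lemma~\ref{lem:repair}, let $k=|F|$ and let $T^*$ be a matching attaining $\opt(F)$. Let $\Delta$ be the union of the at most $k$ paths and cycles of $H\sd T^*$ that contain an edge of $F$. Both $T'=H\sd\Delta$ and $T''=T^*\sd\Delta$ are matchings, and $T'$ avoids $F$. From $w(T')+w(T'')=w(H)+w(T^*)$ and $w(T'')\le w(B)$ we get
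\[
\opt(F)\le w(T')+w(L).
\]
Each component of $\Delta$ contains an edge of $H$, so each edge of $T'$ has an endpoint in $U$. A vertex outside $U$ that is covered by $T'$ is an end of a path of $\Delta$. Thus $|T'\cap\delta(U)|\le2k$.

Let $X=(T'\cap\delta(U))\setminus W$, and let $Y\subseteq U$ be the set of vertices of $U$ covered by $T'\setminus X$. Then $X$ is independent in $\cN/Y$. Let $A$ be given by Lemma~\ref{lem:reserve}(c), and put $C=(T'\setminus X)\cup A$. Then $C$ avoids $F$, and $w(C)\ge w(T')-3\theta k$. No two edges of $C$ meet in $U$, because $A$ is independent in $\cN/Y$. By Lemma~\ref{lem:reserve}(a), each outer endpoint used by $T'\setminus X$ belongs to an edge of $K\cap W$. Since $A\subseteq K\setminus W$ and $K$ has distinct outer endpoints, no two edges of $C$ meet outside $U$ either.

So $C$ is a matching that covers only vertices of $U$ and at most $2k$ outer endpoints of $K$. In particular, $C$ meets no edge of $S$, and $|C|\le|H|+\frac12|K|$. Let $T$ consist of $C$ and all edges of $L\setminus F$ that do not meet $C$. Then $S\setminus F\subseteq T\subseteq E\setminus F$ and $|T\setminus S|\le\sigma(\theta)$. At most $3k$ edges of $L$ are missing from $T$, so $w(T)\ge\opt(F)-6\theta k$.
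\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
For all $k$ and $\ell$, the price of commitment of unweighted bipartite matching is at least $1+k/(16\ell)$.
\end{proposition}

\begin{proof}
If $k>2\ell$, take $k$ disjoint stars with $k+1$ edges each. Then $\INT_k=k$. The adversary can delete the entire first-stage solution, so $\RP_{k,\ell}\le\ell$. The price is at least $k/\ell\ge1+k/(2\ell)$.

If $k\le2\ell$, take $m=2k+\ell$ disjoint $4$-cycles. There are two disjoint perfect matchings, so $\INT_k\ge2m-k/2$. We claim that $\RP_{k,\ell}\le2m-k$. A first-stage solution $S$ with $|S|\le2m-k-\ell$ cannot exceed this value. Any larger $S$ has two edges in each of at least $k$ cycles. The adversary deletes one edge of $S$ in each of $k$ such cycles, and no edge can be added to these cycles. This proves the claim, and the price is at least $1+k/(6k+4\ell)\ge1+k/(16\ell)$.
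\end{proof}

The proposition compares with $\INT_k$, so it leaves room for better approximations of $\RP_{k,\ell}$. The next theorem rules these out. It uses the graph from~\cite[Theorem~5.2]{HMMP} with a new analysis. Since a first-stage solution may be hard to evaluate, we decode an assignment directly from the solution.

\begin{theorem}\label{thm:hardness}
There is a constant $c>0$ such that the following holds for every rational $\gamma\in(0,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a $(1-c\gamma)$-approximate first-stage solution for all instances of unweighted bipartite matching with $k=\gamma\ell$.
\end{theorem}

\begin{proof}
Consider formulas with $n$ variables and $m$ clauses in which each clause has three distinct variables and each variable occurs five times. For some $\beta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\beta m$ clauses~\cite{Fei}.

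For each variable, create two literal vertices and a vertex $b_i$ adjacent to both. For each clause, create a vertex $c_j$ adjacent to its three literal vertices and to a new vertex $z_j$. We call the $N=n+m\le2m$ vertices $b_i,c_j$ \emph{left} vertices. They have degree at most $4$, and all other vertices have degree at most $6$. We may assume that $m$ is large, and choose integers $\ell$ and $k=\gamma\ell$ with $\beta m/100\le\ell<\beta m/55$.

Suppose that the formula is satisfiable. Let $S$ match each $c_j$ to $z_j$ and each $b_i$ to its false literal. Every left vertex has a spare edge to an exposed vertex. If $|F|\le k$ and $|F\cap S|=s$, then at least $s-(k-s)$ of the $s$ newly exposed left vertices keep their spare edge. By the degree bound, these spare edges contain a matching of size at least $(2s-k)/6$, and we can add it because $s\le\ell$. Hence $\RP_{k,\ell}\ge\min_{s\le k}\bigl(N-s+(2s-k)/6\bigr)=N-5k/6$.

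Now, for any formula, let $S$ be a matching with $\val_\ell(S,F)>N-k$ for all $|F|\le k$. Taking $F=\emptyset$ shows that fewer than $k+\ell$ left vertices are exposed. Call a left vertex \emph{stuck} if it and all its neighbors are covered by $S$. Say that two stuck vertices conflict if one is adjacent to the partner of the other. Each conflicts with at most $3+5$ others. If there were $9k$ stuck vertices, we could pick $k$ of them without conflicts and delete their matching edges. None of them could be matched again, a contradiction. So at most $11\ell$ left vertices are \emph{bad}, meaning exposed or stuck.

If $b_i$ is not bad, it is matched to one of its literals and the other is exposed. Make the exposed literal true, and set the remaining variables arbitrarily. Suppose that neither $c_j$ nor any of its three variable vertices is bad. Then $c_j$ is matched to $z_j$ and has an exposed literal, so its clause is satisfied. Thus at most $55\ell<\beta m$ clauses are violated.

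Let $c=\beta/1200$, so that $c\gamma N\le k/6$. For a satisfiable formula, a $(1-c\gamma)$-approximate solution guarantees more than $N-k$. It therefore yields an assignment that violates fewer than $\beta m$ clauses, which distinguishes the two cases.
\end{proof}

\section{Robust Intersection of Three Matroids}\label{sec:three}

We show that Theorem~\ref{thm:main} fails for three matroids, both in its dependence on $k$ and in its dependence on the accuracy.

\begin{theorem}\label{thm:three}
There are constants $\eps_0,c>0$ such that, for infinitely many $k$, some weighted intersection of three matroids has price of commitment at least $1+\eps_0$ for all $\ell\le k^{1+c/\log\log k}$.
\end{theorem}

The use of induced matchings follows~\cite{GKK,AB}. We additionally need the scenarios that expose these matchings to be essentially the worst ones. For this, we use a matroid with planted sets of low rank, in the manner of Balcan and Harvey~\cite{BH}.

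\begin{proof}
For infinitely many $n$, there is a bipartite graph on an $n$-element vertex set $V$ whose edges can be partitioned into $t=n^{\Omega(1/\log\log n)}$ induced matchings $E_1,\dots,E_t$, each of size $r=\Omega(n)$~\cite{FLNRRS}. We may assume that $r$ is even and $t\ge16$. Let $V_j$ be the set of the $2r$ vertices covered by $E_j$. For $i\ne j$, each edge of $E_i$ has at most one endpoint in $V_j$, so $|V_i\cap V_j|\le r$.

Let $\cN$ consist of the sets $I\subseteq V$ with $|I|\le2r$ and $|I\cap V_j|\le3r/2$ for all $j$. This is a matroid. Indeed, let $I,I'$ be members with $|I|<|I'|$. At most one $j$ has $|I\cap V_j|=3r/2$, since two such indices would give $|I|\ge3r-r=2r$. If there is none, any element of $I'\setminus I$ extends $I$. If there is one, then $|I'\setminus V_j|>|I\setminus V_j|$, and any element of $I'\setminus(I\cup V_j)$ extends $I$. The rank of $\cN$ is $2r$, as witnessed by $3r/2$ vertices in $V_1$ and $r/2$ vertices outside it.

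The ground set of our instance consists of the vertices, of weight $2$, the edges, of weight $1$, and a \emph{blocker} $\bar e$ of weight $1/t$ for each edge $e$. A set is feasible if
\begin{itemize}
\item[(a)] for each vertex $u$, it contains at most one element among $u$ and the edges at $u$;
\item[(b)] for each edge $e$, it contains at most one of $e$ and $\bar e$; and
\item[(c)] the vertices that it does not contain include a basis of $\cN$.
\end{itemize}
Condition (a) gives one partition matroid for each side of the graph. Conditions (b) and (c) give the direct sum of a partition matroid and the dual of $\cN$. Let $k=2r$ and $\ell\le rt/8$.

We first bound $\INT_k$. Let $|F|\le2r$, choose $j$ to maximize $|F\cap V_j|$, and write $|F\cap V_j|=2r-d$. Then $F$ has at most $d$ elements outside $V_j$. If $d\ge r/2$, then $F\cap V$ extends to a basis of $\cN$. We take the other $n-2r$ vertices and at least $rt-2r$ surviving blockers. If $d<r/2$, then $|F\cap V_i|\le r+d<3r/2$ for $i\ne j$. So removing $r/2-d$ vertices of $V_j$ from $F\cap V$ leaves an independent set of $\cN$. Hence there is a set of at least $n-5r/2+d$ vertices that avoids $F$ and satisfies~(c). It contains at most $d$ vertices of $V_j$. We can therefore add at least $r-2d$ surviving edges of $E_j$, and at least $rt-2r$ surviving blockers of other edges. In both cases,
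\[
\opt(F)\ge2n-3r-2r/t\ge2n-3r-r/8.
\]

Now let $S$ be a first-stage solution, and let $b$ be its number of blockers. Choose $j$ such that $S$ contains the blockers of at least $b/t$ edges of $E_j$, and delete the vertex elements $F=V_j$. Let $T$ be a second-stage solution, and let $q$ be the number of vertices outside $V_j$ that are not elements of $T$. By~(c), $q\ge r/2$. Since $E_j$ is induced, (a) implies that $T$ has at most $q$ edges outside $E_j$. By (b) and commitment, $T$ has at most $r-b/t$ edges in $E_j$. It has at most $b+\ell$ blockers. Therefore
\[
w(T)\le2(n-2r-q)+q+\Bigl(r-\frac bt\Bigr)+\frac{b+\ell}{t}\le2n-3r-\frac{3r}8.
\]
So $\INT_k-\RP_{k,\ell}\ge r/4$ and $\RP_{k,\ell}\le2n$. The price is at least $1+r/(8n)$ for all $\ell\le kt/16$. Since $k=2r=\Theta(n)$, the theorem follows.
\end{proof}

\begin{proposition}\label{prop:tree}
For every odd $h\ge3$, some weighted intersection of three partition matroids has price of commitment at least $1+1/(4h)$ for $k=1$ and all $\ell\le2^{h-2}$.
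\end{proposition}

\begin{proof}
Take two complete binary trees with levels $1,\dots,h$, and join their roots by an edge. The feasible sets are the stable sets. A proper $3$-edge-coloring expresses them as the intersection of three partition matroids. In each tree, spread a total weight of $1$ uniformly over each level, except that the leaves receive a total of $1/2$. Both sides of the bipartition have weight $h-1/2$, so $\INT_1\ge h-1/2$.

Given $S$, delete the root of a tree in which $S$ has at least as many leaves as in the other. Let $x_j$ and $y_j$ be the fractions of level $j$ that a second-stage solution uses in this tree and in the other tree. Then $x_1=0$, $x_j+x_{j+1}\le1$ and $y_j+y_{j+1}\le1$. Moreover, $y_h-x_h\le\ell/2^{h-1}\le1/2$. Pair the levels $(2,3),\dots,(h-1,h)$ in the first tree and $(1,2),\dots,(h-2,h-1)$ in the second. This bounds the weight by $h-1+(y_h-x_h)/2\le h-3/4$.
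\end{proof}

\section{General Set Systems}\label{sec:general}

A downward-closed system is \emph{$p$-extendible}~\cite{Mes} if, whenever $C\subseteq D\in\cF$ and $C+e\in\cF$, there is a set $Y\subseteq D\setminus C$ with $|Y|\le p$ and $(D\setminus Y)+e\in\cF$. Examples are intersections of $p$ matroids, packings of sets of size at most $p$, and stable sets in graphs of maximum degree $p$. For $Q,L\in\cF$, inserting the elements of $Q$ one at a time shows that
\begin{equation}\label{eq:extend}
Q\cup L'\in\cF\quad\text{for some }L'\subseteq L\text{ with }|L\setminus L'|\le p|Q|.
\end{equation}
For fixed $p$, such a set $L'$ can be found in polynomial time with a membership oracle.

\begin{theorem}\label{thm:extendible}
Fix $p,k\ge1$ and $\eps\in(0,1)$. There is a number $\ell_0=\ell_0(p,k,\eps)$ such that every weighted $p$-extendible system satisfies the following.
\begin{enumerate}
\item[(a)] $\RP_{k,\ell_0}\ge(1-\eps)\INT_k$.
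\item[(b)] Given a membership oracle and a polynomial-time $\alpha$-approximation for the nominal problem with arbitrary nonnegative weights, one can compute an $(\alpha-\eps)$-approximate first-stage solution in polynomial time, where $\ell$ is part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce the scenarios to a bounded family by branching, and then use a gap in the weights to give all of them the same light part.

Let $S^*$ be an optimal first-stage solution for $(k,\ell)$. We may assume that its value $\nu$ is positive. Put $\eta=\eps/4$. For each $F$ with $|F|\le k$, fix a best second-stage solution $T_F$ and an inclusion-wise minimal set $P_F\subseteq T_F$ with $w(P_F)\ge\nu$. By minimality, $|P_F|=1$ or $w(P_F)<2\nu$. Hence, for $0<\tau\le\nu$, at most $2\nu/\tau$ elements of $P_F$ have weight more than $\tau$.

Call an element \emph{big} if its weight exceeds $\eta\nu/k$. Let $\mathcal G$ be the smallest family that contains $\emptyset$ and, with each $G$ of size less than $k$, contains $G+e$ for all big $e\in P_G$. Then $|\mathcal G|\le g:=(1+2k/\eta)^k$. Given $F$ with $|F|\le k$, let $G(F)$ be a maximal member of $\mathcal G$ contained in $F$. Then $F$ contains no big element of $P_{G(F)}$, and so $w(F\cap P_{G(F)})\le\eta\nu$.

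Let $P=\bigcup_{G\in\mathcal G}P_G$, $\rho=\eta/(2pg^2)$ and $\tau_s=\rho^s\nu$. The elements of $P$ of weight at most $\nu$ have total weight at most $2g\nu$. So, for some integer $0\le s<2g/\eta$, the elements of $P$ with weight in $(\tau_{s+1},\tau_s]$ have total weight at most $\eta\nu$. Let $K=\{e\in P\mid w(e)>\tau_s\}$. Then
\[
|K|\le2g\nu/\tau_s\le\ell_0:=\lceil2g\rho^{-2g/\eta}\rceil.
\]
Let $E'=\{e\in E\mid w(e)\le\tau_{s+1}\}$, and let $L\subseteq E'$ be an $\alpha$-approximate nominal solution within $E'$. Apply~\eqref{eq:extend} successively to the sets $Q_G=T_G\cap K$ for $G\in\mathcal G$. This gives $L'\subseteq L$ with $Q_G\cup L'\in\cF$ for all $G\in\mathcal G$, and with $w(L\setminus L')\le gp|K|\tau_{s+1}\le\eta\nu$.

Let $S=(S^*\cap K)\cup L'$, which is feasible because $S^*\cap K\subseteq Q_\emptyset$. Given $F$, put $G=G(F)$ and $T=(Q_G\cup L')\setminus F$. Since $S^*\setminus F\subseteq T_G$, we have $S\setminus F\subseteq T$. Since $T\setminus S\subseteq(T_G\setminus S^*)\cap K$, we have $|T\setminus S|\le\min\{\ell,\ell_0\}$. Using $k\tau_{s+1}\le\eta\nu$, we obtain
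\[
w(T)\ge\bigl(w(P_G\cap K)-\eta\nu\bigr)+\bigl(\alpha\, w(P_G\cap E')-2\eta\nu\bigr)\ge\alpha(1-\eta)\nu-3\eta\nu\ge(\alpha-\eps)\nu.
\]

For (a), take $\alpha=1$ and $\ell=|E|$. Then the empty first-stage solution shows that $\nu=\INT_k$. For~(b), observe that $S$ can be computed from $E'$, $S^*\cap K$ and the list of the sets $Q_G$. There are at most $|E|+1$ choices for $E'$, and the other data consist of at most $g+1$ sets of size at most $\ell_0$. We enumerate all choices, evaluate each feasible candidate by brute force with recourse budget $\min\{\ell,\ell_0\}$, and return the best one.
\end{proof}

Without an exchange property, the price need not tend to $1$.

\begin{proposition}\label{prop:general}
For all $k\le\ell$, the price of commitment of the class of all downward-closed systems is $2$.
\end{proposition}

\begin{proof}
Let $F$ be a worst scenario for the empty first-stage solution, and let $T$ attain $\opt(F)$. Let $T_0$ consist of the $\min\{k,|T|\}$ heaviest elements of $T$. Then $w(T_0)\le\val_\ell(\emptyset,F)\le\RP_{k,\ell}$. As a first-stage solution, $T$ guarantees $w(T\setminus T_0)$, so this weight is also at most $\RP_{k,\ell}$. Thus $\INT_k\le w(T)\le2\RP_{k,\ell}$.

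For the lower bound, take the stable sets of a complete $(k+1)$-partite graph. Each part has one vertex of weight $1$ and $m$ light vertices of weight $1/m$, so $\INT_k=2$. If $S$ contains a light vertex, deleting the unit-weight vertex of its part leaves a value of at most $1$. Otherwise, the value is at most $1+\ell/m$. Now let $m\to\infty$.
\end{proof}

\section{Conclusion and Future Research}

For matroid intersection and matchings, a constant number of additions per deletion recovers almost all of the hindsight optimum, without withdrawing any commitment. The loss of order $k/\ell$ cannot be improved, and no such guarantee exists for three matroids.

Several questions remain. Our constants are not tight. For $k>\ell$, we determine the order of the price of commitment but not the best approximation ratio. For three matroids, the recourse needed for a fixed accuracy lies between the slightly superlinear bound of Theorem~\ref{thm:three} and the much larger bound of Theorem~\ref{thm:extendible}. Finally, it would be interesting to know whether~\eqref{eq:main} holds for linear matroid parity, possibly with another constant. Neither the weight splitting of Section~\ref{sec:two} nor the alternating paths of Section~\ref{sec:matching} are directly available there.

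\end{document}
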